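# On Lie bracket representations for distributed optimization: Classification and optimal complexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study which vector fields a group of agents on a directed graph can generate by Lie brackets of locally computable vector fields, and at what cost. Michalowsky, Gharesifard and Ebenbauer showed that on a strongly connected graph analytic vector fields are possibly infinite sums of such brackets. We determine, for every digraph and every bracket degree, exactly which vector fields are finite sums and which are infinite sums. For infinite sums, continuity replaces analyticity, bounded vector fields suffice, and the least degree is a connected domination number of the graph. For strongly connected graphs we further find, up to constant factors, the number of brackets of a given degree needed for a given accuracy, and the length of the shortest Lie expression of unrestricted degree. The latter order is attained by a single nested bracket.

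## 1 INTRODUCTION

Saddle-point dynamics solve constrained convex optimization problems in continuous time, but they usually require information that a directed communication network does not supply. The Lie bracket approach of Michalowsky, Gharesifard and Ebenbauer [1], [2] addresses this in two steps. The dynamics are first written as a sum of Lie brackets of vector fields that the agents can evaluate, called admissible. The brackets are then produced by oscillating inputs [3].

The most general result on the first step that we know of is [1, Lemma 3]: on a strongly connected graph, an analytic vector field is a possibly infinite sum of brackets of admissible vector fields. It leaves open which vector fields can be represented, which degree is needed, whether infinite sums can be avoided, and how many terms must be kept. The same paper finds an obstruction to the use of bounded vector fields [1, Lemma 2]. For linear vector fields, related Lie algebras were computed in [4], [5].

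The present work answers the four questions and circumvents the obstruction. Theorems 1 and 2 classify the finite and the infinite sums of each degree on every digraph. Theorems 3 and 4 give matching upper and lower bounds on the size of an approximate representation. For instance, let the graph be strongly connected, let the state have dimension $N$, and let $\Delta$ be the largest number of coordinates that one agent sees. For $\mathcal C^s$ vector fields and accuracy $\varepsilon$, the optimal size has order

$$\varepsilon^{-(N-\Delta)/s}\ \text{ at every large fixed degree},\qquad \varepsilon^{-(N-\Delta)/(s(\Delta+1))}\ \text{ at unrestricted degree}.$$

Several tools come from elsewhere. Identity (5) is a trigonometric form of the Kaliman–Kutzschebauch formula [6], which is iterated along trees in [7] and used to count brackets, without locality constraints, in [8]. Sine–cosine pairs are familiar from bounded extremum seeking [9]. Our lower bounds follow Warren's method [10], which Malykhin [11] applied to the tensor product approximation problem of [12]. Recovering a sum from a product with a small parameter is a device from algebraic complexity, see [13]. A comparable gain from depth is known for neural networks [14].

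## 2 PRELIMINARIES

### 2.1 Notation

Greek subscripts refer to coordinates of $z\in\mathbb R^N$. We write $e_\alpha$ for the unit vectors, $\partial_\alpha$ for the partial derivatives, and $z_S$ for the subvector indexed by $S$. For vector fields $X,Y$ and a function $p$, let $X(p)=\sum_\beta X_\beta\partial_\beta p$ and $[X,Y]_\alpha=X(Y_\alpha)-Y(X_\alpha)$. For functions $f,g$ we then have

$$[fX,gY]=fg[X,Y]+fX(g)Y-gY(f)X.\tag{1}$$

The *degree* of an iterated bracket is its number of entries, so a vector field has degree one. A bracket is *nested* if it has the form $[X_r,[\dots,[X_2,X_1]\dots]]$.

Convergence in $\mathcal C^s$ means uniform convergence on compact sets of each derivative of order at most $s$. The class $\mathcal C_b^\infty$ consists of the bounded smooth maps all of whose derivatives are bounded. We write $A\asymp B$ if $A/B$ stays between two positive constants.

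### 2.2 Basics on graph theory

Let $\mathcal G=(\mathcal V,\mathcal E)$ be a digraph with $\mathcal V=\{1,\dots,n\}$, $n\ge2$. If $(k,l)\in\mathcal E$, then $l$ is an out-neighbor of $k$, and agent $k$ can read the state of agent $l$.

A set $T\subseteq\mathcal V$ is *$i$-rooted* if $i\in T$ and every node of $T$ is reached from $i$ by a path inside $T$. Let $\mathcal T_i(d)$ be the family of $i$-rooted sets with at most $d$ nodes. An $i$-rooted set $T$ is *dominating* if every node reachable from $i$ lies in $T$ or is an out-neighbor of a node of $T$. We put

$$d_i=\min\{|T|:\ T\text{ is }i\text{-rooted and dominating}\}.$$

For a connected undirected graph, $\min_i d_i$ is the connected domination number.

## 3 PROBLEM SETUP

As in [1], consider

$$\min_{x\in\mathbb R^n}F(x)\quad\text{s.t.}\quad a(x)=0,\quad c(x)\le0,\tag{2}$$

where $F\in\mathcal C^2$ is strictly convex, $a$ is affine, and the components of $c\in\mathcal C^2$ are convex. With the Lagrangian $\mathcal L=F+\nu^\top a+\lambda^\top c$, the saddle-point dynamics of [1] are

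$$\dot x=-\nabla_x\mathcal L,\qquad\dot\nu=a(x),\qquad\dot\lambda=\operatorname{diag}(\lambda)c(x).\tag{3}$$

The coordinates of $z=(x,\nu,\lambda)\in\mathbb R^N$ are partitioned into the sets $\mathcal I(k)$ owned by the agents, with $k\in\mathcal I(k)$. Agent $k$ sees the coordinates in

$$\mathcal J(k)=\mathcal I(k)\cup\bigcup_{(k,l)\in\mathcal E}\mathcal I(l).$$

We let $\mathcal J(T)=\bigcup_{k\in T}\mathcal J(k)$ and $\Delta=\max_k|\mathcal J(k)|$.

A smooth function is *$k$-local* if it depends only on $z_{\mathcal J(k)}$, and *local* if it is $k$-local for some $k$. A vector field $X$ is *admissible* if $X_\beta$ is $k$-local whenever $\beta\in\mathcal I(k)$. An *admissible bracket* is an iterated bracket with admissible entries. Scalar coefficients are absorbed into an entry.

The aim is to imitate (3) by a distributed system

$$\dot z=\sum_{j=1}^M\phi_j(z)u_j(t),\qquad\phi_j\text{ admissible}.\tag{4}$$

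This is possible for finite sums of admissible brackets, so we ask what such sums can express. The right-hand side of (3) is in general only $\mathcal C^1$, and is then not covered by [1, Lemma 3].

## 4 MAIN RESULTS

### 4.1 Lie brackets of admissible vector fields

A *$T$-product* is a function $\prod_{k\in T}f_k$ in which each $f_k$ is $k$-local. We first show that brackets produce only sums of such products.

**Lemma 1.** Let $B$ be an admissible bracket of degree $r$ and let $\alpha\in\mathcal I(i)$. Then $B_\alpha$ is a sum of $T$-products with $T\in\mathcal T_i(r)$. The number of terms is bounded in terms of $r$ and $N$. •

*Proof.* The case $r=1$ is the definition of admissibility. Let $B=[X,Y]$, where $X,Y$ have degrees $r',r''$. By induction, $X(Y_\alpha)$ is a sum of boundedly many terms $p'\partial_\beta p''$. Here $\beta\in\mathcal I(k)$ for some $k$, $p'$ is a $T'$-product with $T'\in\mathcal T_k(r')$, and $p''$ is a $T''$-product with $T''\in\mathcal T_i(r'')$.

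Such a term vanishes unless $\beta\in\mathcal J(T'')$. In that case $k$ lies in $T''$ or is an out-neighbor of one of its nodes, so $T'\cup T''\in\mathcal T_i(r)$. By the product rule, the term is a sum of $|T''|$ functions that are $(T'\cup T'')$-products. The same argument applies to $Y(X_\alpha)$. ∎

The converse rests on the following consequence of (1). For $\beta\ne\alpha$ and arbitrary smooth $f,p$,

$$e_\alpha fp=[e_\beta f\cos z_\beta,\ e_\alpha p\sin z_\beta]-[e_\beta f\sin z_\beta,\ e_\alpha p\cos z_\beta].\tag{5}$$

Indeed, both brackets contain the term $\sin z_\beta\cos z_\beta\,[e_\beta f,e_\alpha p]$. Their remaining terms are $e_\alpha fp\cos^2z_\beta$ and $-e_\alpha fp\sin^2z_\beta$.

**Proposition 1.** Let $T$ be $i$-rooted, $|T|=r$ and $\alpha\in\mathcal I(i)$. For every $T$-product, $e_\alpha\prod_{k\in T}f_k$ is a sum of $2^{r-1}$ nested admissible brackets of degree $r$. If all $f_k$ lie in $\mathcal C_b^\infty$, so do all entries. •

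*Proof.* The case $r=1$ is clear. For $r>1$, take a spanning tree of $T$ directed away from $i$, a leaf $k\ne i$ with parent $k'$, and $\beta\in\mathcal I(k)$. Apply (5) with $f=f_k$ and $p=\prod_{l\in T\setminus\{k\}}f_l$. The two left entries are admissible. Since $\sin z_\beta$ and $\cos z_\beta$ can be absorbed into $f_{k'}$, the induction hypothesis for $T\setminus\{k\}$ applies to the two right entries. ∎

Lemma 1 and Proposition 1 together prove the classification of finite sums.

**Theorem 1.** Let $\mathcal G$ be any digraph and $d\ge1$. A vector field $\psi$ is a finite sum of admissible brackets of degree at most $d$ if and only if, for all $i$ and $\alpha\in\mathcal I(i)$, the component $\psi_\alpha$ is a finite sum of $T$-products with $T\in\mathcal T_i(d)$. •

For infinite sums, only the pattern of dependence matters.

**Theorem 2.** Let $\mathcal G$ be any digraph, $d\ge1$, $s\in\{0,1,\dots,\infty\}$, and let $\psi$ be a $\mathcal C^s$ vector field on $\mathbb R^N$. The following are equivalent.

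(a) $\psi$ is a pointwise limit of finite sums of admissible brackets of degree at most $d$.

(b) For all $i$ and $\alpha\in\mathcal I(i)$ there are $\varphi_T\in\mathcal C^s$ with $\psi_\alpha(z)=\sum_{T\in\mathcal T_i(d)}\varphi_T(z_{\mathcal J(T)})$.

(c) $\psi=\sum_{m=1}^\infty B_m$ with convergence in $\mathcal C^s$, where each $B_m$ is an admissible bracket of degree at most $d$ with entries in $\mathcal C_b^\infty$. •

The proof is in Section 7.1. It yields the following sharp form of [1, Lemma 3].

**Corollary 1.** Let $\alpha\in\mathcal I(i)$ and $\varphi\in\mathcal C^s$. Then $e_\alpha\varphi$ is the sum of a series of admissible brackets if and only if $\varphi$ depends only on the states of agents reachable from $i$. In that case, brackets of degree at most $d_i$ with entries in $\mathcal C_b^\infty$ suffice. The bound $d_i$ cannot be lowered, even for polynomial $\varphi$. •

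*Proof.* Necessity follows from Lemma 1, and sufficiency from Theorem 2 with a smallest dominating set. Now let $\varphi$ be the product of all coordinates of agents reachable from $i$. Its mixed difference in these coordinates is nonzero. For $d<d_i$, every summand in (b) omits one of them and has zero mixed difference, so (b) fails. ∎

**Remark 1.** The obstruction to boundedness in [1, Lemma 2] concerns one bracket along a path. On the path $1\to2\to3$, formula (5) with $p=1$ and $f=\tanh z_3$ writes $e_1\tanh z_3$ as a sum of two brackets of bounded admissible vector fields. •

We next decide when infinite sums can be avoided.

**Proposition 2.** Let $\mathcal G$ be strongly connected. If $\Delta=N$, every smooth vector field is a finite sum of admissible brackets. If $\Delta<N$, then for the entire, strongly convex objective

$$F(x)=\exp\big((1+|x|^2)^n\big)$$

the vector field $e_1\partial_1F$ is not a finite sum of admissible brackets of any degrees. •

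The proof is in Section 7.2.

### 4.2 The size of a representation

Since series must in general be truncated, we now determine the cost of a given accuracy. In this subsection $\mathcal G$ is strongly connected, $\alpha\in\mathcal I(i)$ is fixed, and $Q=[-1,1]^N$. We treat two kinds of classes $\mathcal F$ together, each with its own scale $K_\varepsilon$.

- *Finite smoothness.* For an integer $s\ge1$, $\mathcal F$ consists of the $\mathcal C^s$ functions on $\mathbb R^N$ whose partial derivatives of orders $0,\dots,s$ are bounded by $1$. Here $K_\varepsilon=\varepsilon^{-1/s}$.
- *Analytic functions.* $\mathcal F$ consists of the real functions on $Q$ that extend holomorphically, with modulus at most $1$, to the polydisc $\max_\beta|z_\beta|<2$. Here $K_\varepsilon=\log(1/\varepsilon)$.

A family of vector fields *achieves accuracy $\varepsilon$* if for every $\varphi\in\mathcal F$ it contains some $Y$ with $\sup_Q|Y-e_\alpha\varphi|\le\varepsilon$. Constants may depend on $\mathcal G$, the sets $\mathcal I(k)$, $s$ and $d$, but not on $\varepsilon$.

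For $d\ge d_i$, let $m_d(\varepsilon)$ be the least $m$ such that sums of $m$ admissible brackets of degree at most $d$ achieve accuracy $\varepsilon$. Define

$$\Delta_{i,d}=\max\{|\mathcal J(k)|:\ k\in T\text{ for some dominating }T\in\mathcal T_i(d)\}.$$

**Theorem 3.** For every $d\ge d_i$,

$$m_d(\varepsilon)\asymp K_\varepsilon^{\,N-\Delta_{i,d}}\qquad(\varepsilon\to0).\quad\bullet$$

The proof is in Section 7.4. A higher degree thus improves the exponent exactly when it brings an agent that sees more coordinates into a dominating set. For $d\ge n$ the exponent is $N-\Delta$.

A further gain appears when the degree may grow as $\varepsilon\to0$. A *Lie expression* is any formula built from admissible vector fields by sums and brackets. Its *length* is the number of occurrences of these vector fields. Let $L(\varepsilon)$ be the least $L$ such that Lie expressions of length at most $L$ achieve accuracy $\varepsilon$. Let $L_1(\varepsilon)\ge L(\varepsilon)$ be the corresponding number for single nested admissible brackets.

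**Theorem 4.** We have

$$L(\varepsilon)\asymp L_1(\varepsilon)\asymp K_\varepsilon^{\,(N-\Delta)/(\Delta+1)}\qquad(\varepsilon\to0).$$

Moreover, for every continuous $\varphi$, the vector field $e_\alpha\varphi$ is a uniform limit on $Q$ of single nested admissible brackets. •

The proof is in Sections 7.5 and 7.6. The exponent has a simple origin. In an expression of length $L$, each of the $L$ entries can act through about $L^\Delta$ partial derivatives. We show that a suitable bracket uses this capacity up to a constant factor.

### 4.3 Distributed optimization via Lie brackets

Theorem 2 applies to (3) for every problem (2), without the product structure assumed in [1, Section 4.2]. It also applies to the dynamics

$$\dot x=-\nabla_x\hat{\mathcal L},\qquad(\dot\nu,\dot\lambda)=\nabla_{(\nu,\lambda)}\hat{\mathcal L}\tag{6}$$

of Rockafellar's augmented Lagrangian $\hat{\mathcal L}=F+\nu^\top a+\frac12|(\lambda+c)_+|^2-\frac12|\lambda|^2$ [15]. These are only locally Lipschitz, but they impose no sign constraint on $\lambda$ that an approximation could violate.

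**Corollary 2.** Let $\mathcal G$ be strongly connected, $Z\subset\mathbb R^N$ compact and $\varepsilon>0$.

(a) Let $\psi$ be locally Lipschitz, and let the solutions of $\dot z=\psi(z)$ starting in $Z$ exist on $[0,t_1]$. Then some system (4) with $t_1$-periodic inputs tracks all of them within $\varepsilon$ on $[0,t_1]$, from the same initial states.

(b) Let the set $\mathcal M$ of saddle points of (2) be nonempty and compact. Then there are a system (4) and a time $t_1$ such that every solution starting in $Z$ stays within $\varepsilon$ of $\mathcal M$ for all $t\ge t_1$.

In both cases $\phi_j\in\mathcal C_b^\infty$, and only brackets of degree at most $\max_i d_i$ are used. •

The proof, in Section 7.7, combines Theorem 2 with standard arguments.

## 5 EXAMPLE

Take the graph of [1, Section 5], with edges $(1,2)$, $(2,3)$, $(2,5)$, $(3,4)$, $(4,5)$, $(5,1)$. Consider an unconstrained problem, so that $N=5$ and $\Delta=3$.

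| Agent $i$ | Smallest dominating set | $d_i$ | $\Delta_{i,d_i}$ |
|---|---|---|---|
| 1 | $\{1,2,3\}$ | 3 | 3 |
| 2 | $\{2,3,5\}$ | 3 | 3 |
| 3 | $\{3,4,5,1\}$ | 4 | 2 |
| 4 | $\{4,5,1,2\}$ | 4 | 3 |
| 5 | $\{5,1,2,3\}$ | 4 | 3 |

For agent 1, the representation

$$e_1z_1z_2z_3z_4z_5=\big[e_3z_4,\ [\tfrac12e_2z_3^2z_5,\ \tfrac12e_1z_1z_2^2]\big]$$

has the least possible degree.

Agent 3 displays all the regimes. At degree at most three, arbitrary accuracy is impossible. At degree four, the optimal number of brackets has order $K_\varepsilon^3$. At each fixed degree of five or more, agent 2 can take part and the order drops to $K_\varepsilon^2$. At unrestricted degree, one bracket with order $K_\varepsilon^{1/2}$ entries suffices, and no Lie expression has a smaller order of length.

## 6 CONCLUSIONS AND OUTLOOK

We classified the finite and infinite sums of admissible brackets of each degree and found the optimal size of approximate representations. Theorems 3 and 4 are worst-case counts and place no bound on the magnitude of the entries. In particular, the bracket in Theorem 4 uses large and rapidly oscillating entries, so it describes the expressive power of the method and is not a practical design. The optimal size under a prescribed bound on the entries and their derivatives remains open.

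## 7 APPENDIX

### 7.1 Proof of Theorem 2

Clearly (c) implies (a).

Assume (a). Enumerate $\mathcal T_i(d)$ as $T_1,\dots,T_q$. Let $\pi_j$ be the operator on functions that sets all arguments outside $\mathcal J(T_j)$ to zero. These operators commute and preserve pointwise limits, and $\pi_j$ fixes every $T_j$-product. By Lemma 1, $\prod_j(I-\pi_j)\psi_\alpha=0$. Telescoping gives

$$\psi_\alpha=\sum_{j=1}^q\pi_j\prod_{l<j}(I-\pi_l)\psi_\alpha,$$

which is (b).

Assume (b). For $j\ge1$, approximate each $\varphi_T$ within $1/j$ in the $\mathcal C^{\min(s,j)}$ norm on $[-j,j]^{\mathcal J(T)}$ by a polynomial. Multiply this polynomial by $\prod_{\beta\in\mathcal J(T)}\chi(z_\beta/j)$, where $\chi$ is smooth, compactly supported and equal to $1$ on $[-1,1]$.

Each resulting term is a product of univariate $\mathcal C_b^\infty$ functions of coordinates in $\mathcal J(T)$. Assigning each factor to a node of $T$ that sees its coordinate makes the term a $T$-product. Proposition 1 therefore gives finite sums $\psi^j$ of brackets of the required kind with $\psi^j\to\psi$ in $\mathcal C^s$.

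Put $\psi^0=0$ and write $\psi^j-\psi^{j-1}=B_{j,1}+\dots+B_{j,m_j}$ with such brackets. Choose a positive integer $q_j\ge j\sum_l\|B_{j,l}\|_{\mathcal C^j([-j,j]^N)}$. Let the $j$th block of the series consist of $q_j$ repetitions of the list $B_{j,1}/q_j,\dots,B_{j,m_j}/q_j$. A partial sum ending in this block differs from a convex combination of $\psi^{j-1}$ and $\psi^j$ by at most $1/j$ in that norm. This proves (c). ∎

### 7.2 Proof of Proposition 2

If $\Delta=N$, every smooth function is a $\mathcal V$-product, and Proposition 1 applies.

Let $\Delta<N$. We use two classical facts. Square roots of distinct squarefree positive integers are linearly independent over $\mathbb Q$ (Besicovitch). Exponentials of algebraic numbers that are linearly independent over $\mathbb Q$ are algebraically independent (Lindemann–Weierstrass).

Suppose $e_1\partial_1F$ is a finite sum of admissible brackets. By Lemma 1, $\partial_1F$ is a sum of products of finitely many local functions, say $m$ in total. Each of them is independent of at least one $x_l$.

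Choose $n$ disjoint sets of $K$ primes. Let $x_l$ range over the fourth roots of the primes in the $l$th set, and put all other coordinates equal to zero. On this grid the local functions take at most $mK^{n-1}$ values altogether. The values of $\partial_1F$ thus generate a field of transcendence degree at most $mK^{n-1}$ over $\mathbb Q$.

At the grid point given by primes $p_1,\dots,p_n$, the value of $\partial_1F$ is a nonzero algebraic multiple of $\exp\vartheta$, where $\vartheta=(1+\sqrt{p_1}+\dots+\sqrt{p_n})^n$. The expansion of $\vartheta$ contains $\sqrt{p_1\cdots p_n}$ with coefficient $n!$, and this root occurs at no other grid point. The $K^n$ numbers $\vartheta$ are therefore linearly independent over $\mathbb Q$, and the transcendence degree is $K^n$. For $K>m$ this is a contradiction. ∎

### 7.3 Tools for Theorems 3 and 4

We use two standard properties of the classes $\mathcal F$ for small $\varepsilon$.

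**(P1)** Every $\varphi\in\mathcal F$ is within $\varepsilon/2$ on $Q$ of a polynomial of degree $O(K_\varepsilon)$ in each variable.

For finite smoothness, Jackson's theorem gives error $O(K^{-s})$ with degree less than $K$. In the analytic case, Cauchy's estimates give error $O(2^{-K})$ for the truncated Taylor series.

**(P2)** There is an integer $K\asymp K_\varepsilon$ with the following property. On the equidistant grid of $K^N$ points in $Q$, every choice of signs is realized by some $\varphi\in\mathcal F$ with $|\varphi|>\varepsilon$ at all grid points.

For finite smoothness, use disjointly supported bumps whose height is a small multiple of $K^{-s}$. In the analytic case, interpolate the values $\pm(3e)^{-NK}$. The interpolant lies in $\mathcal F$, because on the disc of radius $2$ the moduli of the univariate Lagrange polynomials sum to at most

$$\sum_{j=0}^{K-1}\frac{(3(K-1)/2)^{K-1}}{j!\,(K-1-j)!}=\frac{(3(K-1))^{K-1}}{(K-1)!}\le(3e)^{K-1}.$$

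By (P2), the $\alpha$th components of a family achieving accuracy $\varepsilon$ realize all sign vectors on the grid.

To count sign vectors we use Warren's theorem [10]: for $A\ge P$ real polynomials of degree at most $D$ in $P$ variables, the set where none vanishes has at most $2(4eDA/P)^P$ connected components. A direct application would lose a logarithm in Theorem 4, so we derive a weighted version.

**Lemma 2.** Give the variables $y_1,\dots,y_P$ integer weights $1\le w_v\le D$. Consider $W$ polynomial maps $\mathbb R^P\to\mathbb R^A$ whose components have weighted degree at most $D$. Suppose that together they realize all sign vectors in $\{\pm1\}^A$, and that $W\prod_v(D/w_v)\le\Gamma^P$. Then $A\le C(\Gamma)P$, where $C(\Gamma)$ depends only on $\Gamma$. •

*Proof.* Fix one map. Choose one point for each sign vector that it realizes, and $\rho$ such that all these points lie in $(-\rho,\rho)^P$. Substitute $y_v=\rho\,\mathsf C_{w_v}(t_v)$, where $\mathsf C_w$ is the Chebyshev polynomial of degree $w$. Adjoin the $P$ polynomials $\mathsf C'_{w_v}(t_v)$. We obtain $A+P$ polynomials in $t$ of ordinary degree at most $D$.

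Every chosen point has $\prod_vw_v$ real preimages, and none of the polynomials vanishes at them. By Rolle's theorem, two preimages of the same point are separated by a hyperplane on which some $\mathsf C'_{w_v}(t_v)$ vanishes. Preimages of different chosen points have different sign vectors. All preimages thus lie in distinct components. Summing Warren's bound over the maps gives

$$2^A\le2W\big(4e(1+A/P)\big)^P\prod_v\frac D{w_v}.$$

Hence $2^{A/P}\le8e\Gamma(1+A/P)$, which bounds $A/P$. ∎

### 7.4 Proof of Theorem 3

*Upper bound.* Choose a dominating $T\in\mathcal T_i(d)$ and $k\in T$ with $|\mathcal J(k)|=\Delta_{i,d}$. Expand the polynomial from (P1) in monomials of the coordinates outside $\mathcal J(k)$, with $k$-local coefficients. This gives $O(K_\varepsilon^{N-\Delta_{i,d}})$ terms. Each is a $T$-product because $T$ is dominating. Now apply Proposition 1.

*Lower bound.* Let $V'$ be the union of the dominating sets in $\mathcal T_i(d)$. If $T$ is not dominating, every $T$-product omits some coordinate. By Lemma 1, the $\alpha$th component of a sum of $m$ brackets therefore has the form

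$$\sum_{l=1}^{Cm}\prod_{k\in V'}f_{l,k}+\sum_{\beta=1}^Ng_\beta,$$

where $f_{l,k}$ is $k$-local, $g_\beta$ is independent of $z_\beta$, and $C$ is an integer constant.

On the grid of (P2), this is one polynomial map of degree at most $n$ in the values of the $f_{l,k}$ and $g_\beta$. There are $P\le CmnK^{\Delta_{i,d}}+NK^{N-1}$ such values. Lemma 2 with unit weights and $\Gamma=n$ gives

$$K^N\le C'\big(mK^{\Delta_{i,d}}+K^{N-1}\big).$$

For large $K$ we conclude $m\ge K^{N-\Delta_{i,d}}/(2C')$. ∎

### 7.5 Proof of the lower bound in Theorem 4

By adding zero vector fields, we may assume that all expressions have length exactly $L$. The shape of an expression is an ordered binary tree with $L$ leaves whose inner nodes are marked as sums or brackets. There are $W\le8^L$ shapes.

For a fixed shape, each component of the expression is a fixed polynomial in the partial derivatives of the components of the entries. By induction on $L$, each monomial has at most $L$ factors and contains at most $L-1$ differentiations in total.

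Regard every component of every entry as a function of exactly $\Delta$ coordinates, adding dummy coordinates if needed. Take as variables the grid values of its derivatives with multi-index $j\in\{0,\dots,L-1\}^\Delta$. There are $P=NL^{\Delta+1}K^\Delta$ variables in all.

Give a variable with multi-index $j$ the weight $1+j_1$. The weighted degree is then at most $D=2L$. Each of the weights $1,\dots,L$ occurs $P/L$ times, so

$$W\prod_v\frac D{w_v}\le8^L\left(\frac{(2L)^L}{L!}\right)^{P/L}\le(16e)^P.$$

Lemma 2 and (P2) yield $K^N\le CL^{\Delta+1}K^\Delta$, as required. ∎

### 7.6 Proof of the upper bound in Theorem 4

Put $q=N-\Delta$. By (P1) and the Weierstrass approximation theorem, both remaining assertions follow from this claim.

*If $\varphi$ is a polynomial of degree less than $2^b$ in each variable, $b\ge1$, then $e_\alpha\varphi$ is a uniform limit on $Q$ of nested admissible brackets of degree $O(2^{bq/(\Delta+1)})$.*

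Let $\mathcal N_L$ be the $\mathcal C^\infty$ closure of the set of nested admissible brackets of degree at most $L$. It is closed under scalar multiplication. For admissible $X$, the continuous map $[X,\cdot\,]$ sends $\mathcal N_L$ into $\mathcal N_{L+1}$. For a smooth function $p$, let $\ell(p)$ be the least $L$ with $e_\alpha p\in\mathcal N_L$, or $\infty$ if there is none. Then $\ell(1)=1$. An operation on functions *costs* $C$ if it increases $\ell$ by at most $C$.

**Lemma 3.** The following operations each cost $C_0=2n(n+1)+3$:

(i) multiplication by a sum of local functions;

(ii) the map $p\mapsto\xi(z_\beta)\partial_\beta p+\zeta(z_\beta)p$, for any coordinate $\beta$ and smooth $\xi,\zeta$. •

*Proof.* All limits are taken in $\mathcal C^\infty$ as $t\to\infty$. By (1),

$$[e^{-tz_\beta}X,e^{tz_\beta}Y]=[X,Y]+t(X_\beta Y+Y_\beta X).\tag{7}$$

Let $f$ be $i$-local and $Y\in\mathcal N_L$. We have $[e^{tz_\alpha}fe_\alpha,Y]=e^{tz_\alpha}([fe_\alpha,Y]-tfY_\alpha e_\alpha)$. Together with (7), this gives

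$$-\frac1{2t^2}\big[e^{-tz_\alpha}e_\alpha,[e^{tz_\alpha}fe_\alpha,Y]\big]\longrightarrow fY_\alpha e_\alpha.$$

Hence $\ell(fY_\alpha)\le L+2$. In particular, multiplication by an $i$-local function costs $2$. Taking $f=1$ and $Y=[X,pe_\alpha]$ shows that, for admissible $X$, the operation

$$p\mapsto X(p)-p\,\partial_\alpha X_\alpha\tag{8}$$

costs $3$.

Next let $f$ be $k$-local with $k\ne i$, and let $\beta\in\mathcal I(k)$. By (7),

$$t^{-1}[e^{-tz_\beta}fe_\beta,\ e^{tz_\beta}pe_\alpha]\longrightarrow fpe_\alpha.$$

The factor $e^{tz_\beta}$ is local for the predecessor of $k$ on a shortest path from $i$. By induction, multiplication by $f$ costs $2+\operatorname{dist}(i,k)\le n+1$.

For a set $S$ of coordinates, $E=\exp(t\sum_{\beta\in S}z_\beta)$ is a product of $n$ local functions. Multiplying by $E$, applying (8) and multiplying by $E^{-1}$ shows that

$$p\mapsto X(p)-p\,\partial_\alpha X_\alpha+tp\sum_{\beta\in S}X_\beta\tag{9}$$

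costs $C_0$.

For (i), let $f_k$ be $k$-local. Take $S=\{1,\dots,n\}$ and $X=t^{-1}\sum_kf_ke_k$. Then (9) tends to $p\sum_kf_k$.

For (ii), strong connectivity provides an agent that sees $z_\beta$ but does not own it. Let $\gamma$ be one of that agent's coordinates. Take $S=\{\gamma\}$ and $X=\xi(z_\beta)e_\beta+t^{-1}\tilde\zeta(z_\beta)e_\gamma$, where $\tilde\zeta=\zeta+\xi'$ if $\beta=\alpha$ and $\tilde\zeta=\zeta$ otherwise. Then $X$ is admissible and (9) tends to $\xi\partial_\beta p+\zeta p$. ∎

We now introduce fast variables. Consider smooth functions $U(z,\theta)$ that are $2\pi$-periodic in each of $\theta_1,\dots,\theta_N$. Such a function is *local* if, for some $k$, it depends only on $z_{\mathcal J(k)}$ and $\theta_{\mathcal J(k)}$. A *step* is either multiplication by a sum of local functions, or application of $\xi(\theta_\beta)\,\partial/\partial\theta_\beta+\zeta(\theta_\beta)$ with smooth periodic $\xi,\zeta$.

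**Lemma 4.** If $U$ is obtained from $1$ in $m$ steps, there are functions $p_\omega$ with $\ell(p_\omega)\le1+C_0m$ such that $p_\omega(z)-U(z,\omega z)\to0$ uniformly on $Q$ as $\omega\to\infty$. •

*Proof.* Replace $\partial/\partial\theta_\beta$ by $\partial/\partial\theta_\beta+\omega^{-1}\partial/\partial z_\beta$ in every step. The result $U_\omega$ is a polynomial in $\omega^{-1}$ with constant term $U$ and with smooth coefficients that are periodic in $\theta$. Hence $U_\omega\to U$ uniformly on $Q\times\mathbb R^N$. By the chain rule, $p_\omega(z)=U_\omega(z,\omega z)$ is obtained from $1$ by $m$ operations of Lemma 3. ∎

The functions $w_\beta=\cos\theta_\beta\sin\theta_\beta$ will serve as formal variables.

**Lemma 5.** Let $\Lambda$ be a linear functional on the real polynomials of degree at most $D$ in one variable $w$. For each $\beta$ there is a sequence of $4D+1$ steps that maps $\sum_{j=0}^DU_jw_\beta^j$ to $\sum_{j=0}^D\Lambda(w^j)U_j$ whenever the $U_j$ are independent of $\theta_\beta$. •

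*Proof.* We drop the index $\beta$. Let $H(u,v)$ be a homogeneous polynomial of degree $r$ and let $h(\theta)=H(\cos\theta,\sin\theta)$. By Euler's identity, on the unit circle

$$H_u=r\cos\theta\,h-\sin\theta\,h',\qquad H_v=r\sin\theta\,h+\cos\theta\,h'.$$

Each partial derivative of a form of known degree is therefore one step.

For $0\le j\le2D$, the function $w^j$ is the restriction of the form $(uv)^j(u^2+v^2)^{2D-j}$ of degree $4D$. The $4D$ steps corresponding to $\partial_u^{3D}\partial_v^D$ map it to a constant $\Lambda_0(w^j)$. Inspecting the coefficient of $u^{3D}v^D$ shows that $\Lambda_0(w^D)\ne0$ and that $\Lambda_0(w^j)=0$ for $j>D$.

The matrix $(\Lambda_0(w^{j+j'}))_{0\le j,j'\le D}$ is thus anti-triangular with nonzero anti-diagonal, and so invertible. Consequently there is a polynomial $\rho$ of degree at most $D$ with $\Lambda(w^j)=\Lambda_0(\rho w^j)$ for all $j\le D$. Multiply by $\rho(w)$ and then apply the $4D$ steps. ∎

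*Proof of the claim.* If $q=0$, then $\varphi$ is local and Lemma 3 suffices. Otherwise, choose $k$ such that $J=\mathcal J(k)$ has $\Delta$ elements, and fix a coordinate $\gamma\notin J$. Put

$$h=\lceil bq/(\Delta+1)\rceil,\qquad R=2^h.$$

Consider the $bq$ local functions $z_\beta^{2^l}$ with $\beta\notin J$ and $0\le l<b$. Pad this list with ones and split it into $\Delta+1$ groups $(g_{\beta,0},\dots,g_{\beta,h-1})$, labelled by $\beta\in J\cup\{\gamma\}$. For $0\le j<R$, let $\mu_{\beta,j}$ be the product of those $g_{\beta,l}$ for which the $l$th binary digit of $j$ is $1$. Binary expansion of the exponents gives

$$\varphi=\sum_{l=0}^{R-1}\ \sum_{j\in\{0,\dots,R-1\}^J}\varphi_{l,j}(z_J)\,\mu_{\gamma,l}\prod_{\beta\in J}\mu_{\beta,j_\beta}$$

with polynomials $\varphi_{l,j}$. Define

$$H_l=\mu_{\gamma,l}\sum_j\varphi_{l,j}(z_J)\prod_{\beta\in J}w_\beta^{j_\beta},$$

$$G=\prod_{\beta\in J}\prod_{l=0}^{h-1}\big(g_{\beta,l}+w_\beta^{2^l}\big)=\prod_{\beta\in J}\sum_{j=0}^{R-1}\mu_{\beta,j}\,w_\beta^{R-1-j}.$$

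Then $\varphi$ is the coefficient of $\prod_{\beta\in J}w_\beta^{R-1}$ in $G\sum_lH_l$.

We first generate $\sum_lH_l$ approximately. The sum defining $H_l$ is local, and $\mu_{\gamma,l}$ is a monomial in $q$ coordinates. Hence $H_l=\prod_{r=0}^qf_{l,r}$ with local functions $f_{l,r}$ independent of $\theta_\gamma$. For $\tau>0$, we obtain

$$\prod_{l=0}^{R-1}\prod_{r=0}^q(w_\gamma-l+\tau f_{l,r})$$

from $1$ in $(q+1)R$ steps. Apply Lemma 5 in the variable $w_\gamma$, with $D=(q+1)R$ and the functional

$$\Lambda(p)=\tau^{-(q+1)}\sum_{l=0}^{R-1}\frac{p(l)}{\prod_{l'\ne l}(l-l')^{q+1}}.$$

The result is

$$\sum_{l=0}^{R-1}H_l\prod_{l'\ne l}\prod_{r=0}^q\Big(1+\frac{\tau f_{l',r}}{l-l'}\Big).$$

This is a polynomial in $\tau$ with constant term $\sum_lH_l$ and with smooth coefficients that are periodic in $\theta$.

Next multiply by $G$, which takes $\Delta h$ steps. Then, for each $\beta\in J$, apply the steps of Lemma 5 with $D=2R$ that extract the coefficient of $w_\beta^{R-1}$. All these steps are linear and independent of $\tau$, and they map $\sum_lH_l$ to $\varphi$. The final result $U^\tau$ is therefore a polynomial in $\tau$ with constant term $\varphi$ and smooth coefficients periodic in $\theta$. So $U^\tau\to\varphi$ uniformly on $Q\times\mathbb R^N$ as $\tau\to0$.

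The number of steps is

$$m=5(q+1)R+1+\Delta h+\Delta(8R+1)=O(R),$$

independently of $\tau$. Given a tolerance, choose first $\tau$ small, then $\omega$ large in Lemma 4, and finally a nested bracket of degree at most $1+C_0m$ close to $e_\alpha p_\omega$ on $Q$. Since $R\le2\cdot2^{bq/(\Delta+1)}$, the claim follows. ∎

### 7.7 Proof of Corollary 2

(a) We may assume $\varepsilon<1$. Let $d=\max_i d_i$. Let $Z'$ be the closed $1$-neighborhood of the compact union of the given trajectories, and let $\kappa$ be a Lipschitz constant of $\psi$ on $Z'$. For $\eta>0$, Theorem 2 gives a finite sum $\tilde\psi$ of admissible brackets of degree at most $d$, with entries $\phi_j\in\mathcal C_b^\infty$, such that $|\tilde\psi-\psi|\le\eta$ on $Z'$.

For a bracket $B$ of degree $r$, the corresponding iterated commutator of the time-$\tau$ flows of its entries is $z\mapsto z+\tau^rB(z)+O(\tau^{r+1})$, uniformly on compact sets [16]. Put $h=t_1/\sigma$ with $\sigma\in\mathbb N$. Concatenate these commutators for all brackets in $\tilde\psi$, each with $\tau=h^{1/r}$. Rescale time so that the concatenation lasts $h$, and repeat it periodically.

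This defines piecewise constant inputs in (4). The period map is $z\mapsto z+h\tilde\psi(z)+O(h^{1+1/d})$, and the state moves by $O(h^{1/d})$ within a period. As long as the state stays in $Z'$, the tracking errors $\delta_j$ at the times $jh$ satisfy

$$\delta_{j+1}\le(1+\kappa h)\delta_j+h\eta+C_\eta h^{1+1/d},\qquad\delta_0=0.$$

Hence $\delta_j\le t_1e^{\kappa t_1}(\eta+C_\eta h^{1/d})$ for $j\le\sigma$. Choosing $\eta$ small and then $\sigma$ large keeps the error below $\varepsilon$, and thus the state in $Z'$, throughout $[0,t_1]$.

(b) Write $y=(\nu,\lambda)$. The function $\hat{\mathcal L}$ is strictly convex in $x$ and concave in $y$. Its critical points are the Karush–Kuhn–Tucker points of (2), that is, the points of $\mathcal M$. Along (6), for every $z^\star\in\mathcal M$,

$$\frac{d}{dt}\tfrac12|z-z^\star|^2\le\hat{\mathcal L}(x^\star,y)-\hat{\mathcal L}(x,y^\star)\le0.$$

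If the derivative vanishes, then $x=x^\star$ and $y$ maximizes $\hat{\mathcal L}(x^\star,\cdot)$, so $\dot y=0$. A solution along which it vanishes identically is therefore an equilibrium. By the inequality and LaSalle's principle, the distance of every solution to $\mathcal M$ decreases monotonically to zero.

Enlarge $Z$ to a closed $\rho$-neighborhood of $\mathcal M$ with $\rho\ge\varepsilon$. By Dini's theorem, there is $t_1$ at which all solutions of (6) starting in $Z$ are within $\varepsilon/3$ of $\mathcal M$. Apply (a) with tolerance $\varepsilon/3$. By periodicity and induction, the distributed solution is within $2\varepsilon/3$ of $\mathcal M$ at the times $t_1,2t_1,\dots$, and within $\varepsilon$ between them. ∎
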